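# A Concavity Approach to Spline Estimation in the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Huang, Zhang and Hua (2008) on the monotone spline maximum likelihood estimator in the Cox model with interval-censored data. It covers consistency, the rate of convergence, asymptotic efficiency and consistency of the observed information. We use their regularity conditions and two premises on which their own argument relies: the estimated log cumulative hazard stays bounded and, for efficiency only, the least favorable direction is Lipschitz. The proof rests on concavity and one second-moment inequality. It needs no entropy calculation and no Glivenko–Cantelli or Donsker theorem. Both premises are verified when the examination times have a positive pooled density and the two end knot intervals are not too short. An example shows that the first premise cannot simply be omitted.

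*Key words and phrases.* concavity, Cox model, efficiency, interval censoring, monotone splines, observed information, variational inequality

## 1. Introduction

When a parametric log-likelihood is concave, the large sample theory of the maximum likelihood estimator (MLE) is unusually easy. A quadratic bound near the true parameter confines the maximizer, so consistency and the rate of convergence come from one calculation (Hjort and Pollard, 1993). Stone (1986), J. Z. Huang (2001) and J. Z. Huang and Su (2021) developed this idea for rates of convergence in linear spaces of splines.

This paper concerns Theorem 4.1 of Huang, Zhang and Hua (2008), hereafter HZH; see also Zhang, Hua and Huang (2010). They fit the Cox model to interval-censored data, representing the log cumulative hazard by a spline with ordered coefficients. Their theorem gives the rate of the sieve MLE, the efficiency of its regression component, and the consistency of the observed information.

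At least two routes to results of this kind are available. The first uses empirical processes. HZH control six classes of functions and apply separate general theorems for consistency, rates and asymptotic normality. Bracketing also underlies the related work of Cheng and Wang (2011) and Lu et al. (2019). The second route, due to Lee, Stoltenberg and Mykland (2025), combines concavity with contiguity and avoids empirical processes. It requires the sieve approximation to be contiguous to the true law. That is not assumed here, where the approximation error may be much larger than $n^{-1/2}$.

In this article we obtain all four conclusions from concavity. Two obstacles separate the problem from the classical concave theory. The order constraints may be active, so the score equations may fail. Also, the score is unbounded where the fitted hazard is flat. We show that one number, the derivative of the log-likelihood at a fixed spline in the direction of the MLE, controls both effects. The rate calculation already shows that this number is $o_p(n^{-1/2})$.

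Several ingredients are borrowed. Concavity of likelihoods for grouped data goes back to Pratt (1981) and Burridge (1981). Proposition 2.1 is standard in series estimation, and our rate argument adapts the concave theory cited above. Perturbing the estimator toward the truth plus a least favorable direction is a device of Shen (1997). The least-squares form of the observed information is taken from HZH.

We keep two premises that HZH use outside their numbered conditions: boundedness of the fitted function and, for efficiency only, a Lipschitz least favorable direction. Given these, we need no lower bound on the density of the examination times, no bound on the mesh ratio, and no compact set for the regression parameter.

Section 2 presents the approach and Section 3 the sieve. Section 4 states the theorem and examines the two premises. Section 5 is a discussion. All proofs are in the appendices.

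## 2. The Concavity Approach

Let $X_1,\dots,X_n$ be independent with law $P$ and empirical measure $\mathbb P_n$. Write $|\cdot|$ for the Euclidean norm, $\|g\|^2=P|g|^2$, and $\|g\|_\infty=\sup|g|$. The positive constants $c$ and $C$ do not depend on $n$ and may change at each occurrence.

Suppose that the log-likelihood of one observation is $\ell(w_\tau)$, where $w_\tau=w_\tau(X)\in R^2$ is linear in the parameter $\tau$. The function $\ell$ may depend on $X$. It is concave, and smooth on the open set where it is finite, with gradient $\dot\ell$ and Hessian $\ddot\ell$.

Let $\hat\tau_n$ maximize $\mathbb P_n\ell(w_\tau)$ over a convex set $\mathcal T_n$, and let $\tau_n\in\mathcal T_n$ have finite log-likelihood. Put $\hat w=w_{\hat\tau_n}$, $w_n=w_{\tau_n}$ and

$$\Delta=\hat w-w_n,\qquad \hat S=\dot\ell(\hat w),\qquad D=\{\dot\ell(w_n)-\hat S\}\cdot\Delta,\qquad \Gamma_n=\mathbb P_n\dot\ell(w_n)\cdot\Delta .$$

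Concavity gives $D\ge0$. Maximality gives $\mathbb P_n\hat S\cdot(w_\tau-\hat w)\le0$ for every $\tau\in\mathcal T_n$. Since $\Gamma_n=\mathbb P_nD+\mathbb P_n\hat S\cdot\Delta$, the choice $\tau=\tau_n$ yields

$$0\le\mathbb P_nD\le\Gamma_n. \tag{2.1}$$

If both points $\tau_n\pm\epsilon\tau^*$ lie in $\mathcal T_n$, those two choices yield

$$\epsilon\,|\mathbb P_n\hat S\cdot w_{\tau^*}|\le\mathbb P_n\hat S\cdot\Delta\le\Gamma_n. \tag{2.2}$$

Inequality (2.2) replaces the score equation. It asks for room around $\tau_n$, which we choose, and for none around $\hat\tau_n$.

The first proposition below is our only uniform probability bound. The second allows (2.1) to control the linearization of the score, even near its singularity.

PROPOSITION 2.1. *Let $\mathcal G_n$ be nonrandom linear spaces of square integrable functions, of dimension at most $N_n$. Then, simultaneously for all $g\in\mathcal G_n$,*

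$$|(\mathbb P_n-P)g|\le O_p\{(N_n/n)^{1/2}\}\,\|g\|.$$

PROPOSITION 2.2. *Let $\ell$ be smooth and concave on an open convex set containing the closed ball of radius $\rho$ about $x$. Suppose that its first three derivatives have norm at most $L$ on this ball. Then, for every $y$ in the set,*

$$|\dot\ell(y)-\dot\ell(x)-\ddot\ell(x)(y-x)|\le C\big[\,|y-x|^2+\{\dot\ell(x)-\dot\ell(y)\}\cdot(y-x)\big],$$

*where $C$ depends only on $\rho$ and $L$.*

## 3. The Monotone Spline Sieve

Let $h=n^{-\nu}$ with $\nu>0$. Partition $[a,b]$ by $K_n=O(1/h)$ nonrandom interior knots into intervals of maximal length $O(h)$. Let $\mathcal S_n$ be the space of splines of order $m\ge2$ on this partition. Let $(t_j)$ be the knot sequence with $a$ and $b$ repeated $m$ times, and $B_1,\dots,B_{K_n+m}$ its B-splines. These are nonnegative and sum to one, and $B_j$ vanishes outside $[t_j,t_{j+m}]$. The sieve is

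$$\mathcal M_n=\Big\{\sum_j\beta_jB_j:\ \beta_1\le\beta_2\le\cdots\le\beta_{K_n+m}\Big\}.$$

Put $t_j^*=(t_{j+1}+\dots+t_{j+m-1})/(m-1)$, and call the numbers $(\beta_j-\beta_{j-1})/(t_j^*-t_{j-1}^*)$ the *slopes* of $\sum_j\beta_jB_j$. We use three textbook facts, none of which restricts the mesh ratio (de Boor, 2001, Chapters X–XII).

(S1) The slopes of a spline are the coefficients of its derivative in the B-spline basis of order $m-1$. In particular, members of $\mathcal M_n$ are nondecreasing.

(S2) The absolute value of a B-spline coefficient is at most $C$ times the supremum norm of the spline on the support of that B-spline. Here $C$ depends only on the order.

(S3) If $\psi\in C^r[a,b]$ and $0\le r<k$, some spline of order $k$ is uniformly within $Ch^r\omega(\psi^{(r)};h)$ of $\psi$, where $\omega$ is the modulus of continuity.

Schoenberg's operator is $Q\psi=\sum_j\psi(t_j^*)B_j$. It satisfies $\|Q\psi\|_\infty\le\|\psi\|_\infty$. If $\psi$ has Lipschitz constant $L$, the slopes of $Q\psi$ lie in $[-L,L]$ and

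$$\|Q\psi-\psi\|_\infty\le CLh. \tag{3.1}$$

The next proposition provides the room required in (2.2).

PROPOSITION 3.1. *Suppose that $\phi_0$ has a bounded $p$th derivative on $[a,b]$, where $1\le p\le m$, and that $\phi_0'$ is continuous and positive. There are $\phi_n\in\mathcal S_n$ and $c_0>0$ such that $\|\phi_n-\phi_0\|_\infty=O(h^p)$ and, for large $n$, $\phi_n+Q\psi\in\mathcal M_n$ whenever $\psi$ has Lipschitz constant at most $c_0$.*

## 4. Cox Model for Interval-Censored Data

Given $Z\in R^d$, the event time $T$ has cumulative hazard $\Lambda_0(t)\exp(\theta_0\cdot Z)$ and is independent of the examination times $(U,V)$. The law of $(U,V,Z)$ is free of the parameters. We observe $X=(\delta_1,\delta_2,\delta_3,U,V,Z)$, where $\delta_1,\delta_2,\delta_3$ indicate the events $T\le U$, $U<T\le V$ and $T>V$.

Let $\tau=(\theta,\phi)$, with true value $\tau_0=(\theta_0,\phi_0)$ and $\phi_0=\log\Lambda_0$. With $F(s)=1-\exp(-e^s)$, the log-likelihood is $\ell(w_\tau)$, where

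$$w_\tau=\big(\theta\cdot Z+\phi(U),\ \theta\cdot Z+\phi(V)\big),$$

$$\ell(s,t)=\delta_1\log F(s)+\delta_2\log\{F(t)-F(s)\}+\delta_3\log\{1-F(t)\}.$$

Terms with $\delta_j=0$ are omitted, and $\ell=-\infty$ if $\delta_2=1$ and $s\ge t$. The conditions of HZH are as follows.

(C1) $Z$ is bounded and $E(ZZ^T)$ is invertible.

(C2) For some $\eta>0$ and $0<a<b<\infty$, the pair $(U,V)$ lies almost surely in $\mathcal D=\{(u,v):a\le u,\ u+\eta\le v\le b\}$. Also $0<\Lambda_0(a)<\Lambda_0(b)<\infty$.

(C3) On $[a,b]$, $\Lambda_0'$ is continuous and positive, and $\Lambda_0^{(p)}$ exists and is bounded for some $p\ge1$.

(C4) Given $Z=z$, the pair $(U,V)$ has a density $g(u,v|z)$ on $\mathcal D$ whose partial derivatives in $u$ and $v$ are bounded uniformly in $(u,v,z)$.

(C5) For some $\kappa\in(0,1)$, the matrix $\mathrm{var}(Z|U)-\kappa E(ZZ^T|U)$ is almost surely nonnegative definite, and likewise with $V$ in place of $U$.

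Let $f$ be the sum of the marginal densities of $U$ and $V$, and set

$$\|\phi\|_\Phi^2=\int_a^b\phi^2f,\qquad d(\tau,\tau_0)^2=|\theta-\theta_0|^2+\|\phi-\phi_0\|_\Phi^2 .$$

Write $w_0=w_{\tau_0}$ and $S=(S_1,S_2)=\dot\ell(w_0)$. The score in a direction $\tau$ is $S\cdot w_\tau$. The efficient score and information are

$$l^*=S_1\{Z-\xi_0(U)\}+S_2\{Z-\xi_0(V)\},\qquad I=P\,l^*l^{*T},$$

where the least favorable direction $\xi_0\in L_2(f)^d$ minimizes $P|l^*|^2$. Appendix A shows that $\xi_0$ exists and that $I$ is invertible.

Fix $M$ with $\|\phi_0\|_\infty<M\le\infty$. The sieve MLE $\hat\tau_n=(\hat\theta_n,\hat\phi_n)$ is any estimator that, with probability tending to one, maximizes the likelihood over

$$\mathcal T_n=R^d\times\{\phi\in\mathcal M_n:\|\phi\|_\infty\le M\}.$$

Let $(A_{jk})_{j,k=1,2}$ be the empirical second-moment matrix of the scores for $\theta$ and $\beta$ at $\hat\tau_n$, in block form. The observed information is $\hat{\mathcal O}_n=A_{11}-A_{12}A_{22}^-A_{21}$, where $A_{22}^-$ is a generalized inverse. Completing the square gives

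$$\gamma^T\hat{\mathcal O}_n\gamma=\min_{\psi\in\mathcal S_n}\mathbb P_n\big(\hat S\cdot w_{(\gamma,-\psi)}\big)^2,\qquad\gamma\in R^d. \tag{4.1}$$

The two premises mentioned in the introduction are these.

(P1) $\|\hat\phi_n\|_\infty=O_p(1)$. This is automatic if $M<\infty$.

(P2) $\xi_0$ has a Lipschitz version on $[a,b]$.

HZH define their sieve without a bound, but their proof uses finite bracketing numbers for it, a uniformly bounded log-likelihood and a compact set for $\theta$. We use (P1) in place of these. As for (P2), their Sections 2 and 3 place $\xi_0$ in a class of smooth functions such as the bounded Lipschitz functions, and their Appendix A takes its bounded derivative as given.

THEOREM 4.1. *Assume (C1)–(C5) and (P1). Let $m\ge\max(p,2)$ and $\frac1{2(1+p)}<\nu<\frac1{2p}$. Then:*

*(i) $d(\hat\tau_n,\tau_0)\to_p0$.*

*(ii) $d(\hat\tau_n,\tau_0)=O_p(n^{-\min(p\nu,(1-\nu)/2)})$, which is $O_p(n^{-p/(1+2p)})$ for $\nu=1/(1+2p)$.*

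*(iii) If (P2) holds, then*

$$n^{1/2}(\hat\theta_n-\theta_0)=n^{-1/2}I^{-1}\sum_{i=1}^nl^*(X_i)+o_p(1)\to_dN(0,I^{-1}),$$

*so $\hat\theta_n$ is asymptotically efficient.*

*(iv) $\hat{\mathcal O}_n\to_pI$ and $\hat{\mathcal O}_n^{-1}\to_pI^{-1}$.*

The following proposition is not used in proving the theorem. It describes the status of the two premises.

PROPOSITION 4.1. *Assume (C1)–(C5), with $m$ and $\nu$ as in Theorem 4.1.*

*(a) Suppose that $M<\infty$, or that $f(a)f(b)>0$ and both end knot intervals have length at least $ch$. Then a maximizer exists with probability tending to one, and (P1) holds.*

*(b) Suppose that $M=\infty$ and that $a$ is in the support of $U$. For some admissible knots, with probability bounded away from zero, the set of maximizers is empty or unbounded in the metric $d$.*

*(c) If $f>0$ on $[a,b]$, then (P2) holds.*

*(d) If (P1) holds, $p\ge2$ and $\nu\ge1/(1+2p)$, then the conclusion of Theorem 4.1(iii) holds without (P2).*

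## 5. Conclusion and Discussion

The proof uses only Proposition 2.1, Chebyshev's inequality, the law of large numbers and the central limit theorem from probability. Consistency needs no separate argument. Stochastic equicontinuity is also unnecessary: the score is linearized before $\mathbb P_n$ is compared with $P$, so every uniform comparison takes place in a finite-dimensional linear space. Active constraints, the singularity of the score, and the unbounded minimization in (4.1) are all covered.

Proposition 4.1(b) shows that (C1)–(C5) alone do not make every unrestricted maximizer consistent, so some condition such as (P1) is unavoidable. We do not know whether (P2) can always be removed from part (iii). The case not settled here, nor by the argument of HZH, is that in which $f$ has a zero, $\xi_0$ is not Lipschitz, and either $p=1$ or $\nu<1/(1+2p)$.

## 6. Appendix A

**The proof for Proposition 2.1:**

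The elements of norm zero form a finite-dimensional space, so almost surely they all vanish on the sample. Modulo these, expand $g$ in an orthonormal basis $(g_j)$. The Cauchy–Schwarz inequality gives

$$|(\mathbb P_n-P)g|^2\le\|g\|^2\sum_j\{(\mathbb P_n-P)g_j\}^2,$$

and the sum has expectation at most $N_n/n$. ∎

**The proof for Proposition 2.2:**

Put $\Delta=y-x$ and $D=\{\dot\ell(x)-\dot\ell(y)\}\cdot\Delta\ge0$. If $|\Delta|\le\rho$, use Taylor's theorem. Otherwise, for $|u|\le\rho$, concavity gives $\{\dot\ell(x+u)-\dot\ell(y)\}\cdot(\Delta-u)\ge0$. Hence

$$-\dot\ell(y)\cdot u\le D-\dot\ell(x)\cdot\Delta+\dot\ell(x+u)\cdot(\Delta-u)\le D+3L|\Delta|.$$

Maximizing over $u$ gives $\rho|\dot\ell(y)|\le D+3L|\Delta|$. The quantity to be bounded is therefore at most $C(D+1+|\Delta|)\le C(D+|\Delta|^2)$. ∎

**The proof for Proposition 3.1:**

We approximate the derivative and then correct, as in de Boor's proof of (S3). By (S3), there is a spline $\sigma$ of order $m-1$ for which $\epsilon_n=\|\sigma-\phi_0'\|_\infty$ is both $o(1)$ and $O(h^{p-1})$. By (S2), applied to $\sigma-\phi_0'(t_j^*)$, its $j$th coefficient is $\phi_0'(t_j^*)+o(1)$, uniformly in $j$.

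Let $\bar\sigma\in\mathcal S_n$ be a primitive of $\sigma$, and put $\phi_n=\bar\sigma+Q(\phi_0-\bar\sigma)$. The function $\phi_0-\bar\sigma$ has Lipschitz constant at most $\epsilon_n$. Thus (3.1) gives $\|\phi_n-\phi_0\|_\infty\le Ch\epsilon_n=O(h^p)$. By (S1), all slopes of $\phi_n$ are at least $\min\phi_0'-o(1)$. Take $c_0=\frac12\min\phi_0'$. ∎

**The proof for Theorem 4.1:**

*The likelihood and the information.* Let $x=e^s$, $y=e^t$ and $k(x)=x/(e^x-1)$. The inequalities $1-e^{-x}<x<e^x-1$ give $-1<k'<0$ on $(0,\infty)$. Differentiation shows that, for $\zeta\in R^2$,

$$-\zeta^T\ddot\ell(s,t)\zeta=\alpha_1\zeta_1^2+\alpha_2\zeta_2^2+\alpha_3(\zeta_1-\zeta_2)^2, \tag{6.1}$$

where

$$\alpha_1=-\delta_1xk'(x)+\delta_2x\{1+k'(y-x)\},\qquad\alpha_2=\delta_3y-\delta_2yk'(y-x),\qquad\alpha_3=\frac{\delta_2\,xy\,e^{y-x}}{(e^{y-x}-1)^2}.$$

For $\delta_2=1$, this is quickly checked from $(\partial_s+\partial_t)\ell=k(y-x)-x$ and $\partial_s\partial_t\ell=\alpha_3$. All $\alpha_j$ are nonnegative, so $\ell$ is concave.

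By (C1)–(C3), $w_0$ stays in a compact subset of $\{s<t\}$. Hence $E(\delta_j|U,V,Z)\ge c$ for each $j$. There is also a $\rho>0$ such that, within distance $2\rho$ of $w_0$, the first three derivatives of $\ell$ are bounded and (6.1) is at least $c\delta_2|\zeta|^2$. With $H=-\ddot\ell(w_0)$, the usual identities for a trinomial likelihood are

$$E(S|U,V,Z)=0,\qquad E(SS^T|U,V,Z)=E(H|U,V,Z).$$

By (C5) and (C1), $\|w_\tau\|^2\ge E\,\mathrm{var}(\theta\cdot Z|U)\ge c|\theta|^2$. Also $\|\phi\|_\Phi\le\|w_\tau\|+C|\theta|$. Therefore, on $R^d\times L_2(f)$,

$$P(S\cdot w_\tau)^2=P\,w_\tau^THw_\tau\asymp\|w_\tau\|^2\asymp|\theta|^2+\|\phi\|_\Phi^2, \tag{6.2}$$

where $\asymp$ denotes two-sided bounds up to constants. So the nuisance scores form a closed subspace, $\xi_0$ exists uniquely in $L_2(f)^d$, and $I$ is positive definite.

Fix $\gamma\in R^d$. Put $\xi=\gamma\cdot\xi_0$, $w^*=w_{(\gamma,-\xi)}$ and $Y=S\cdot w^*=\gamma\cdot l^*$. Since $Y$ is orthogonal to the nuisance scores,

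$$P(Y\,S\cdot w_\tau)=P\,w^{*T}Hw_\tau=\gamma^TI\theta\qquad\text{for all }\tau=(\theta,\phi). \tag{6.3}$$

By (6.1) at $w_0$, the function $\xi$ minimizes

$$P\big[\alpha_1\{\gamma\cdot Z-\xi(U)\}^2+\alpha_2\{\gamma\cdot Z-\xi(V)\}^2+\alpha_3\{\xi(U)-\xi(V)\}^2\big]. \tag{6.4}$$

Truncating $\xi$ at $\pm\|\gamma\cdot Z\|_\infty$ increases none of the three terms. By uniqueness, $\xi$ is bounded, and so is $Y$.

*Two uniform bounds.* Put $r_n=h^p+(nh)^{-1/2}$ and $\lambda_n=h^{-1/2}\log n$. The range of $\nu$ gives

$$r_n^2=o(n^{-1/2}),\qquad hr_n=o(n^{-1/2}),\qquad\lambda_nr_n=o(1). \tag{6.5}$$

Let $\mathcal W_n$ consist of all $w_{(\theta,\phi)}$ with $\phi$ a polynomial of degree below $m$ on each knot interval, continuity not being required. This space has dimension $O(1/h)$. The squared coordinates of its members also lie in a linear space of dimension $O(1/h)$: on each knot interval, they are polynomials of bounded degree in $(U,Z)$ or in $(V,Z)$.

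Let $A_n(X)\in R^2$ and $A(X)\in R$ be given, uniformly bounded functions. Proposition 2.1 shows that, simultaneously for $\zeta\in\mathcal W_n$ and $j=1,2$,

$$|(\mathbb P_n-P)A_n\cdot\zeta|\le O_p(r_n)\|\zeta\|,\qquad|(\mathbb P_n-P)A\zeta_j^2|\le O_p(r_n)\|\zeta\|_\infty\|\zeta\|. \tag{6.6}$$

The first bound also holds on the span of $\mathcal W_n$ and $w_0$.

*Parts (i) and (ii).* Take $\tau_n=(\theta_0,\phi_n)$ from Proposition 3.1. It belongs to $\mathcal T_n$ for large $n$. Since $|\dot\ell(w_n)-S|\le Ch^p$ and $P(S\cdot\zeta)=0$, (6.6) gives

$$|\mathbb P_n\dot\ell(w_n)\cdot\zeta|\le O_p(r_n)\|\zeta\|,\qquad\zeta\in\mathcal W_n. \tag{6.7}$$

Consider any $\tau\in\mathcal T_n$ whose likelihood is at least that of $\tau_n$. Put $\Delta_\tau=w_\tau-w_n$ and $\zeta=\rho\Delta_\tau/(\rho+\|\Delta_\tau\|_\infty)$, so that $\|\zeta\|_\infty\le\rho$. Concavity, Taylor's theorem, and (6.6)–(6.7) give in turn

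$$0\le\mathbb P_n\{\ell(w_n+\zeta)-\ell(w_n)\}\le\mathbb P_n\dot\ell(w_n)\cdot\zeta-c\,\mathbb P_n\delta_2|\zeta|^2\le O_p(r_n)\|\zeta\|-c\|\zeta\|^2.$$

Thus, uniformly over such $\tau$,

$$\|\Delta_\tau\|\le O_p(r_n)(1+\|\Delta_\tau\|_\infty). \tag{6.8}$$

At $\tau=\hat\tau_n$, (6.2) gives $\|\Delta\|_\infty\le C(1+\|\Delta\|+\|\hat\phi_n\|_\infty)$. By (P1), (6.8) and then (6.6),

$$\|\Delta\|=O_p(r_n),\qquad\|\Delta\|_\infty=O_p(1),\qquad\mathbb P_n|\Delta|^2=O_p(r_n^2). \tag{6.9}$$

Since $\|w_n-w_0\|_\infty=O(h^p)$, parts (i) and (ii) follow from (6.2).

*Linearization of the score.* By (6.7) and (6.9), $\Gamma_n=O_p(r_n^2)$. Define $R$ by

$$\hat S=S-H(\hat w-w_0)+R. \tag{6.10}$$

Apply Proposition 2.2 at $x=w_n$, and expand $\dot\ell(w_n)$ and $\ddot\ell(w_n)$ about $w_0$. At each observation this gives $|R|\le C(h^{2p}+|\Delta|^2+D)$. By (2.1) and (6.9),

$$\mathbb P_n|R|=O_p(r_n^2). \tag{6.11}$$

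*Part (iii).* Let $\psi$ be a nonrandom function with $\|\psi\|_\infty\le C$ and Lipschitz constant at most $L$, where $L\ge1$. Both $\psi$ and $L$ may depend on $n$. Put $\tau^*=(\gamma,-Q\psi)$ and $w_n^*=w_{\tau^*}$.

By Proposition 3.1, $\tau_n\pm(c/L)\tau^*\in\mathcal T_n$ for a small $c$ and large $n$. So (2.2) gives $\mathbb P_n\hat S\cdot w_n^*=O_p(Lr_n^2)$. Substituting (6.10), and using (6.11) and (6.6), we obtain

$$\mathbb P_nS\cdot w_n^*=P\,w_n^{*T}H(\hat w-w_0)+O_p(Lr_n^2).$$

Now replace $w_n^*$ by $w^*$. The left side changes by a centered average, which is $O_p(n^{-1/2})\|Q\psi-\xi\|_\Phi$ by Chebyshev's inequality. The right side changes by $O_p(r_n)\|Q\psi-\xi\|_\Phi$, by the Cauchy–Schwarz inequality. Hence (6.3) gives

$$\gamma^TI(\hat\theta_n-\theta_0)=\mathbb P_nY+O_p\big(Lr_n^2+r_n\|Q\psi-\xi\|_\Phi\big). \tag{6.12}$$

Under (P2), take $\psi=\xi$. The remainder is $O_p(r_n^2+hr_n)=o_p(n^{-1/2})$ by (3.1) and (6.5). As $\gamma$ is arbitrary, part (iii) follows from the central limit theorem.

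*Part (iv).* Since $\mathbb P_n|R|^2\le n(\mathbb P_n|R|)^2=o_p(1)$, (6.9) and (6.10) give

$$\mathbb P_n|\hat S-S|^2=o_p(1). \tag{6.13}$$

For a fixed Lipschitz $\psi$, the criterion in (4.1) at $Q\psi$ therefore converges in probability to $P(S\cdot w_{(\gamma,-\psi)})^2$. Lipschitz functions are dense in $L_2(f)$, so

$$\gamma^T\hat{\mathcal O}_n\gamma\le\gamma^TI\gamma+o_p(1). \tag{6.14}$$

For the reverse inequality we discard knot intervals of small mass. Call an interval *regular* if its length is at least $h/\log n$ and $f\ge1/\log n$ on it. Let $G$ be the union of the regular intervals, and put $J=1\{U\in G,V\in G\}$.

By (C4), the densities $g(\cdot,\cdot|z)$ are uniformly Lipschitz on $\mathcal D$, hence uniformly bounded. So $f$ is Lipschitz on $[a,b]$, and

$$P(1-J)\le\int_{[a,b]\setminus G}f\le C(h+1/\log n)\to0.$$

A polynomial $\psi$ of degree below $m$ on an interval of length $l$ satisfies $\sup\psi^2\le Cl^{-1}\int\psi^2$ there, by rescaling to $[0,1]$. Thus piecewise polynomials of degree below $m$ satisfy

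$$\|\psi1_G\|_\infty\le C\lambda_n\|\psi1_G\|_\Phi. \tag{6.15}$$

Let $\hat\psi$ attain the minimum in (4.1). Put $\hat\zeta=w_{(\gamma,-\hat\psi)}$ and $\zeta=w_{(\gamma,-\hat\psi1_G)}\in\mathcal W_n$. By (6.15) and (6.2), $\|\zeta\|_\infty\le C\lambda_n\|\zeta\|$. So the second bound in (6.6) is $o_p(1)\|\zeta\|^2$.

We have $\hat S=(k(e^{\hat w_1}),0)$ when $\delta_1=1$, and $\hat S=(0,-e^{\hat w_2})$ when $\delta_3=1$. Moreover $\|\hat w\|_\infty=O_p(1)$, and each $\zeta_j$ equals either $\hat\zeta_j$ or $\gamma\cdot Z$. Therefore

$$\{c-o_p(1)\}\|\zeta\|^2\le\mathbb P_n(\delta_1\zeta_1^2+\delta_3\zeta_2^2)\le O_p(1)\,\mathbb P_n(\hat S\cdot\hat\zeta)^2+C=O_p(1),$$

by (6.14). It follows that $\|\zeta\|$ and $\mathbb P_n|\zeta|^2$ are $O_p(1)$.

Finally, $(\hat S\cdot\hat\zeta)^2\ge(J\hat S\cdot\zeta)^2\ge2YJ\hat S\cdot\zeta-Y^2$, and $\mathbb P_n|J\hat S-S|^2=o_p(1)$ by (6.13). Since $Y$ is bounded, the Cauchy–Schwarz inequality, (6.6) and (6.3) give

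$$\begin{aligned}\gamma^T\hat{\mathcal O}_n\gamma&\ge2\,\mathbb P_n(Y\,S\cdot\zeta)-\mathbb P_nY^2+o_p(1)\\&=2P(Y\,S\cdot\zeta)-PY^2+o_p(1)=\gamma^TI\gamma+o_p(1).\end{aligned}$$

Together with (6.14), this proves convergence of every quadratic form. The matrices are symmetric and $I$ is invertible, so part (iv) follows. ∎

## 7. Appendix B: The Two Premises

**The proof for Proposition 4.1:**

(a) Consider the set of $\tau\in\mathcal T_n$ whose likelihood is at least that of $\tau_n$. It is closed, because the log-likelihood is upper semicontinuous. We claim that on this set

$$\|\phi\|_\infty\le C(1+\lambda_n\|\Delta_\tau\|).$$

This is trivial for $M<\infty$. In the other case, both end intervals are regular for large $n$. A monotone $\phi$ attains its supremum norm at $a$ or $b$, so the claim follows from (6.2) and from (6.15) applied to $\phi-\phi_n$.

By (6.2), the same bound holds for $\|\Delta_\tau\|_\infty$. Inequality (6.8), which did not use (P1), and (6.5) now give $\|\Delta_\tau\|=O_p(r_n)$ uniformly on the set. With probability tending to one, $|\theta|$ and $\|\phi\|_\infty$ are therefore bounded there by a constant. The set is then compact, which gives existence and (P1).

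(b) Add the $1/n$ quantile of $U$ to any admissible set of knots. The first knot interval, which is the support of $B_1$, then contains $U$ with probability in $(0,1/n]$. With probability at least $(1-1/n)^n$, it contains no examination time. On this event, subtracting any positive multiple of $B_1$ preserves both the order constraints and the likelihood. Since $\|B_1\|_\Phi>0$, the claim follows.

(c) Put $g_j(u,v,z)=E(\alpha_j|U=u,V=v,Z=z)\,g(u,v|z)$, with $\alpha_j$ evaluated at $w_0$. The conditional expectation is a smooth positive function of $w_0$. So $g_j\asymp g$, and $g_j$ is bounded and Lipschitz on $\mathcal D$, uniformly in $z$.

The first-order condition for (6.4) is $\mu\xi=\chi$ almost everywhere, where

$$\mu(t)=E\int_{t+\eta}^b(g_1+g_3)(t,v,Z)\,dv+E\int_a^{t-\eta}(g_2+g_3)(u,t,Z)\,du,$$

$$\begin{aligned}\chi(t)={}&E\int_{t+\eta}^b\{(\gamma\cdot Z)g_1(t,v,Z)+\xi(v)g_3(t,v,Z)\}\,dv\\&+E\int_a^{t-\eta}\{(\gamma\cdot Z)g_2(u,t,Z)+\xi(u)g_3(u,t,Z)\}\,du.\end{aligned}$$

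Integrals over empty ranges are zero. Because $\xi$ is bounded, $\mu$ and $\chi$ are Lipschitz and $|\chi|\le C\mu$. Also $\mu\asymp f$. If the continuous function $f$ is positive on $[a,b]$, then $\xi=\chi/\mu$ is Lipschitz.

(d) Use the uniformly bounded function $\psi=\chi/(\mu+h)$ in (6.12). The identity

$$\{\mu(t)+h\}\{\psi(t)-\psi(s)\}=\chi(t)-\chi(s)+\psi(s)\{\mu(s)-\mu(t)\}$$

gives $|\psi(t)-\psi(s)|\le C|t-s|/\{\mu(t)+h\}$. So we may take $L=C/h$. Both $|Q\psi-\psi|$ and $|\psi-\xi|$ are at most $Ch/(\mu+h)$ almost everywhere. By dominated convergence,

$$\|Q\psi-\xi\|_\Phi^2\le Ch\int_a^b\frac{h\mu}{(\mu+h)^2}=o(h).$$

For $\nu\ge1/(1+2p)$ we have $r_n=O\{(nh)^{-1/2}\}$. The remainder in (6.12) is thus $O_p(n^{2\nu-1})+o_p(n^{-1/2})$. This is $o_p(n^{-1/2})$, because $\nu<1/(2p)\le1/4$. ∎

## REFERENCES

Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. *Journal of the Royal Statistical Society, Series B*, **43**, 41–45.

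Cheng, G. and Wang, X. (2011). Semiparametric additive transformation model under current status data. arXiv:1105.1304.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer, New York.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. *Statistical Research Report*, University of Oslo.

Huang, J., Zhang, Y. and Hua, L. (2008). A least-squares approach to consistent information estimation in semiparametric models. *Technical Report* 2008-3, Department of Biostatistics, University of Iowa.

Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statistica Sinica*, **11**, 173–197.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

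Lu, M. et al. (2019). An efficient penalized estimation approach for a semi-parametric linear transformation model with interval-censored data. arXiv:1912.11703.

Pratt, J. W. (1981). Concavity of the log likelihood. *Journal of the American Statistical Association*, **76**, 103–106.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics*, **25**, 2555–2591.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics*, **14**, 590–606.

Zhang, Y., Hua, L. and Huang, J. (2010). A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data. *Scandinavian Journal of Statistics*, **37**, 338–354.
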